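# Redundancy of Not-Equal Channels: A Construction for Three Symbols and a Tight Converse for Unclustered Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite singular channel need not be perfectly representable, but any number of its uses can be represented with redundancy at most $\log e\approx1.44$ bits. We ask whether this constant can be lowered for a fixed channel. For every singular channel with three input symbols, we lower it to an explicit constant $\psi\approx0.87$, for all blocklengths and input distributions. We then study the not-equal channel on $k$ symbols with uniform input. For each $k\ge4$, we prove that $\log e$ is exactly the best limiting redundancy of representations with *unclustered* codebooks. These include all codebooks whose distance spectrum is at most a subexponential factor above that of a random code of rate $I(X;Y)$. The proof also shows that, for $k\ge4$, the number of codewords compatible with a random input is asymptotically Poisson whenever its mean and variance have the same finite limit. Both statements fail for $k=3$. For unrestricted representations, we obtain $\log e$ only as $k\to\infty$.

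## I. Introduction

A functional representation of $(X,Y)$ consists of a random variable $Z$, independent of $X$, and a map $g$ with $Y=g(X,Z)$. Its redundancy is

$$I(X;Z|Y)=H(Y|Z)-I(X;Y).$$

The least possible redundancy is the excess functional information $\Psi(X\to Y)$ of Li and El Gamal [2].

Coban, Shkel and Telatar [1] characterize the finite channels with $\Psi=0$. These channels are singular, and singularity suffices when there are two input symbols. With three input symbols it no longer suffices, as they show with the channel

$$\begin{bmatrix}1/2&1/2&0\\1/2&0&1/2\\0&1/2&1/2\end{bmatrix}.\tag{1}$$

This raises the question of how much redundancy such a channel needs over many uses.

Sriramu and Wagner [3] proved that $n$ uses of a singular channel need redundancy $o(\log n)$. Hill, Alajaji, Linder and Flamich [4, Cor. 3] improved this to

$$\Psi(X^n\to Y^n)\le\log e,\tag{2}$$

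using rejection sampling with independent proposals; see also [5]. Li [6] found the optimal constant in the general bound on $\Psi$ for large mutual information. That result concerns the worst channel, and does not say whether a structured codebook can improve (2) for a given one.

We show that the answer changes between three and four symbols, within a broad class of codebooks. With three input symbols, (2) can always be improved to $\psi\approx0.87$ bits. For the extension of (1) to $k\ge4$ symbols, no unclustered codebook improves (2) in the limit, whatever rule selects the codeword. This rules out every pairwise independent codebook of rate $I(X;Y)+o(1)$ with uniform codewords. The ternary construction is itself unclustered, so the converse depends on the alphabet as well as on the restriction.

The closest construction is due to Kuang and Wang [7], who use a parity argument to cover the ternary cube with at most $(2+o(1))(3/2)^n$ binary subcubes; see also Barnes and Jaffe [8]. After symmetrization, such a cover gives redundancy at most one bit for (1). We use their idea, phrased in terms of shadows of self-dual codes [9]. Computing the distribution of the covering multiplicity lets us go below one bit. The converse uses two standard tools, exchangeable pairs [12] and the box norm [13].

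Section II gives definitions and preliminary facts. Section III states the main results, and Section IV discusses consequences for covering and channel coding. We conclude in Section V. All proofs are in the appendices.

## II. Preliminaries

All alphabets are finite, and $\log$ has base two.

### A. Basic Definitions

A channel is *singular* if the nonzero entries in each column of its matrix are equal. Following [1], the common entry is the *value* of the column. Its support $A_y=\{x:p_{Y|X}(y|x)>0\}$ is the *pattern* of $y$.

We require a representation to satisfy $g(x,Z)\sim p_{Y|X=x}$ for every $x$. Its *cells* are the random sets $B_y=\{x:g(x,Z)=y\}\subseteq A_y$.

**Lemma 1.** For a singular channel with input distribution $P$, the redundancy of a representation is

$$\mathbb E\sum_yP(B_y)\log\frac{P(A_y)}{P(B_y)}.\tag{3}$$

It is concave in $P$. It does not increase when we merge outputs whose patterns agree up to $P$-null sets.

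See Appendix A for the proof.

### B. Not-Equal Channels

**Definition 1.** The *not-equal channel* on $k\ge3$ symbols outputs a uniformly random symbol different from its input. We write $q=1/(k-1)$ for its nonzero entry.

For $k=3$ this is (1), up to relabeling. Unless stated otherwise, its input is uniform. Over $n$ uses, the pattern of a word $y$ is

$$A_y=\{x:x_i\ne y_i\text{ for all }i\},\qquad P(A_y)=\alpha_n:=(1-1/k)^n=2^{-nI(X;Y)}.$$

We say that $y$ *covers* the points of $A_y$.

By Lemma 1, fixing a suitable last input symbol and dropping the last output does not increase redundancy. Hence $\Psi(X^n\to Y^n)$ is nondecreasing in $n$. By (2), it has a limit $\Psi^*(k)\le\log e$.

### C. Unclustered Codebooks

A *codebook* $C=C_n$ is a set of output words, possibly random and independent of the input. Let $N$ be the number of its words that cover $X^n$. The *density* of $C$ is

$$\lambda_n=\mathbb EN=\alpha_n\mathbb E|C|.$$

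Let $a(y,y')$ be the fraction of coordinates in which two words agree. Summing over ordered pairs, define a measure on $[0,1]$ by

$$\nu_n=\mathbb E\sum_{y\ne y'\in C}P(A_y\cap A_{y'})\,\delta_{a(y,y')}.$$

Its total mass is $\mathbb E[N(N-1)]$. Two independent channel outputs for the same input agree in about a fraction $q$ of the coordinates, which motivates the next definition.

**Definition 2.** A sequence of codebooks is *unclustered* if $\nu_n(\{a:|a-q|>\epsilon\})\to0$ for every $\epsilon>0$. A sequence of representations is unclustered if there are unclustered codebooks $C_n$, determined by $Z_n$, with $\Pr[Y^n\in C_n]\to1$.

The definition restricts neither the density nor the rule that selects the output.

**Lemma 2.** Fix $k\ge3$.

1. Consider the random code that includes each word independently with probability $q^n$. Suppose that the expected number of pairs of distinct words of $C_n$ at each Hamming distance is at most $2^{o(n)}$ times that of this code, uniformly in the distance. Then $C_n$ is unclustered.
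2. If $\lambda_n\to\lambda<\infty$, then $\liminf\mathbb E[N(N-1)]\ge\lambda^2$. If moreover $\mathbb E[N(N-1)]\to\lambda^2$, then $C_n$ is unclustered.

See Appendix A for the proof. The first condition is a distance spectrum condition of the kind used by Shulman and Feder [10]. It holds for any $2^{nI(X;Y)+o(n)}$ pairwise independent uniform words, such as those of a random affine code. Linear codes are used for channel simulation in [11].

The second part says that codebooks with asymptotically least total overlap are unclustered. A Euclidean analogue of its inequality appears in [14].

**Example 1.** The Cartesian product of two independent random codes of length $n/2$ and density one is not unclustered. Pairs sharing one half contribute constant mass near $a=(1+q)/2$.

## III. Main Results

### A. Three Input Symbols

Let $\pi_0,\pi_1,\ldots$ be the probability distribution with

$$\pi_j=\pi_0\prod_{i=1}^j\frac1{2^i-1},$$

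so that $\pi_0\approx0.4194$. Define

$$b(z)=\frac12\sum_{j\ge0}\pi_j2^jz^{2^j-1},\qquad \psi=2\int_0^1b(z)\log\frac1{b(z)}\,dz.$$

Numerical integration gives $\psi\approx0.87$.

**Theorem 1.** For every singular channel with three input symbols, every $n$, and every distribution of $X^n$,

$$\Psi(X^n\to Y^n)\le\psi.$$

For the ternary not-equal channel, there are unclustered representations whose redundancy is at most $\psi+o(1)$. Their codebooks satisfy $\mathbb EN\to2$ and $\operatorname{Var}N\to2$, and $N$ is always a power of two.

See Appendix B for the proof.

### B. Four or More Symbols

The codebooks of Theorem 1 match a random code in two moments, yet they leave no input uncovered. This cannot happen on a larger alphabet.

**Theorem 2.** Fix $k\ge4$, and let $C_n$ be unclustered codebooks of bounded density for the not-equal channel. There are random variables $\Lambda_n\ge0$ with mean $\lambda_n$ such that

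$$\mathbb Ez^N-\mathbb Ee^{-(1-z)\Lambda_n}\to0\qquad\text{for every }z\in[0,1].$$

In particular,

$$\Pr[N=0]\ge e^{-\lambda_n}-o(1).\tag{4}$$

See Appendix C for the proof. The hypothesis concerns only pairs of codewords, and the first step extends it to tuples of every size.

Consider a smallest dependent tuple of words covering an input. When $k\ge4$, each word holds a symbol used by no other word of the tuple in a positive fraction of the coordinates. Changing the input to that symbol removes this word and keeps the others. The reverse change is rare, because only boundedly many nearly orthogonal words can correlate with the others. The two changes are equally likely, so dependent tuples are rare too.

**Corollary 1.** Fix $k\ge4$. For any sequence of codebooks for the not-equal channel, if $\mathbb EN\to\lambda$ and $\operatorname{Var}N\to\lambda<\infty$, then $N$ converges in distribution to $\mathrm{Poisson}(\lambda)$.

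Applying (4) to the words with large cells gives our main converse.

**Theorem 3.** Fix $k\ge4$. Every unclustered sequence of representations of the not-equal channel with uniform input satisfies

$$\liminf_{n\to\infty}I(X^n;Z_n|Y^n)\ge\log e.$$

Rejection sampling is unclustered and attains this bound.

See Appendix D for the proofs of Corollary 1 and Theorem 3. By Theorem 1, both fail for $k=3$.

### C. Large Alphabets

When the alphabet grows, the restriction on codebooks can be dropped.

**Theorem 4.** $\Psi^*(k)\to\log e$ as $k\to\infty$.

See Appendix D for the proof.

**Example 2.** For a single use, the best partition has cells of sizes $k-1$ and $1$. Thus $\Psi(X\to Y)=k^{-1}\log(k-1)$, which tends to zero as $k\to\infty$. A channel can therefore be almost perfectly representable while its powers need almost the largest redundancy allowed by (2).

## IV. Discussion on Covering and Channel Coding

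### A. Covering

A codebook is a *cover* if it covers every input. Kuang and Wang [7, Problem 5.1] ask whether covers of bounded density exist for each fixed $k$, and whether the bound can be independent of $k$. We answer the first question for unclustered covers and the second in general.

**Corollary 2.** For fixed $k\ge4$, the density of any unclustered sequence of covers tends to infinity. For arbitrary covers, the limit in $n$ of the least density tends to infinity with $k$.

### B. Channel Coding

The not-equal channel has capacity $I(X;Y)$, so a code of density $\lambda$ has $\lambda2^{nI(X;Y)}$ messages.

**Corollary 3.** Fix $k\ge4$. For deterministic unclustered codes with density tending to $\lambda\in(0,\infty)$, the average probability of correct decoding is at most $(1-e^{-\lambda})/\lambda+o(1)$.

Random coding attains this value. See Appendix E for the proofs of both corollaries.

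## V. Concluding Remarks

The bound $\log e$ can be improved for all singular channels with three input symbols. For the not-equal channel on four or more symbols, it is exactly optimal among unclustered representations.

We have not determined $\Psi^*(k)$ for any fixed $k\ge3$. Our results give $1/3\le\Psi^*(3)\le\psi$. For $k\ge4$, they show that any improvement on $\log e$ requires clustered codebooks. Whether clustering can help remains open.

## References

[1] S. E. Coban, Y. Y. Shkel, and E. Telatar, "Structure and complexity of perfect functional representations," arXiv:2611.25094, 2026.

[2] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[3] S. M. Sriramu and A. B. Wagner, "Optimal redundancy in exact channel synthesis," in *Proc. IEEE ISIT*, 2024.

[4] S. Hill, F. Alajaji, T. Linder, and G. Flamich, "Rejection sampling is optimal for relative entropy coding," arXiv:2604.23076, 2026.

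[5] G. Flamich, S. Hill, F. Alajaji, and T. Linder, "Functional information, optimal channel simulation and lossy source coding," arXiv:2611.20279, 2026.

[6] C. T. Li, "The optimal constant for one-shot channel simulation and strong functional representation lemma," arXiv:2611.13397, 2026.

[7] P. Kuang and Y. Wang, "Covering the ternary cube by binary subcubes," arXiv:2608.13252, 2026.

[8] D. Barnes and S. Jaffe, "Cubes in the torus," arXiv:2608.16883, 2026.

[9] E. M. Rains, "Shadow bounds for self-dual codes," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[10] N. Shulman and M. Feder, "Random coding techniques for nonrandom codes," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[11] J. Zhao and C. T. Li, "Rejection-sampled linear codes for lossy compression and channel simulation," arXiv:2506.09239, 2025.

[12] S. Chatterjee, P. Diaconis, and E. Meckes, "Exchangeable pairs and Poisson approximation," *Probab. Surveys*, vol. 2, 2005.

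[13] W. T. Gowers, "Quasirandomness, counting and regularity for 3-uniform hypergraphs," *Combin. Probab. Comput.*, vol. 15, 2006.

[14] H. Cohn and M. de Courcy-Ireland, "The Gaussian core model in high dimensions," *Duke Math. J.*, vol. 167, 2018.

[15] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

## Appendix A: Proofs for Section II

*Proof of Lemma 1.* By singularity, the law of $X$ given $Y=y$ is $P$ conditioned on $A_y$. Hence $I(X;Y)=-\mathbb E\log P(A_Y)$. Also $H(Y|Z)=-\mathbb E\log P(B_Y)$. Subtracting gives (3). The other claims hold because $s\log(t/s)$ is jointly concave, and is subadditive in $s$ for fixed $t$. ∎

*Proof of Lemma 2.* For the random code in part 1, $\nu_n$ is the law of $\mathrm{Bin}(n,q)/n$ with the atom at $1$ removed. Its mass outside $[q-\epsilon,q+\epsilon]$ is at most $2e^{-2\epsilon^2n}$. Since $\nu_n$ is linear in the distance spectrum, part 1 follows.

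For part 2, it suffices to consider subsequences on which $\nu_n$ has bounded mass and converges weakly to some $\nu$. Fix $j$, and let $M$ be the function $N$ averaged over the input symbols in $j$ randomly chosen coordinates. Then

$$\lambda_n^2\le\mathbb EM^2\le\mathbb EN^2.$$

Expand $\mathbb EN^2$ over pairs of words. A coordinate contributes a factor $(k-1)/k$ where the words agree, and $(k-2)/k$ where they differ. In $\mathbb EM^2$, an averaged coordinate contributes $(k-1)^2/k^2$ instead. Therefore

$$\mathbb EM^2\to\int f^j\,d(\nu+\lambda\delta_1),\qquad f(a)=a\frac{k-1}{k}+(1-a)\frac{(k-1)^2}{k(k-2)}.$$

The function $f$ is positive and strictly decreasing, with $f(q)=1$. Let $j\to\infty$. The upper bound on $\mathbb EM^2$ forces $\nu([0,q))=0$. The lower bound then forces $\nu(\{q\})\ge\lambda^2$. If the total mass is $\lambda^2$, it follows that $\nu=\lambda^2\delta_q$. ∎

## Appendix B: Proof of Theorem 1

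**1) The codebook.** Identify the three symbols with the nonzero vectors of $\mathbb F_2^2$. On $(\mathbb F_2^2)^n$, let $\langle u,v\rangle$ be the parity of the number of coordinates where $u_i$ and $v_i$ are nonzero and different. This is the standard symplectic form. Let $Q(v)$ be the parity of the number of nonzero coordinates of $v$. Checking one coordinate shows that

$$Q(u+v)=Q(u)+Q(v)+\langle u,v\rangle.$$

Choose $H$ uniformly among the subspaces with $H=H^\perp$. Then $|H|=2^n$, and $Q$ is linear on $H$. Let $C$ consist of the words $y$ with no zero coordinate that satisfy $\langle v,y\rangle=Q(v)$ for all $v\in H$. For any word without zero coordinates,

$$\mathbb 1\{y\in C\}=2^{-n}\sum_{v\in H}(-1)^{Q(v)+\langle v,y\rangle}=2^{-n}\sum_{v\in H}\prod_i(-1)^{\mathbb 1\{v_i=y_i\}}.$$

Sum over the words covering $x$. The sum in coordinate $i$ is $2$ if $v_i\in\{0,x_i\}$, and is $0$ otherwise. Thus

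$$N(x)=|H\cap H_x|\ge1,\qquad H_x=\prod_i\{0,x_i\}.$$

**2) The multiplicities.** We have $H_x=H_x^\perp$. The number of $H$ with $\dim(H\cap H_x)=j$ is

$$\binom nj_2\,2^{(n-j)(n-j+1)/2}.$$

The Gaussian binomial coefficient counts the possible intersections $U$. In $U^\perp/U$, the self-dual complements of $H_x/U$ correspond to symmetric matrices of order $n-j$, which gives the second factor. Hence, for $0\le j\le n$, the probability $\Pr[N=2^j]$ is proportional to

$$\prod_{i=1}^j\frac{1-2^{i-1-n}}{2^i-1}.$$

By dominated convergence, $\Pr[N=2^j]\to\pi_j$ and all moments converge. The identity $(2^j-1)\pi_j=\pi_{j-1}$ gives $\mathbb EN\to2$ and $\mathbb E[N(N-1)]\to4$. By Lemma 2, $C$ is unclustered.

**3) The representation.** Give the codewords independent uniform priorities in $[0,1]$. Let $Z$ consist of $C$ and the priorities, and output the covering word of highest priority.

Every permutation of the three symbols in one coordinate is linear and preserves $Q$ and the form. The law of the representation is therefore invariant under these permutations. Those fixing $x$ act transitively on the words that cover $x$, so the output has exactly the required distribution.

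Let $\beta_y=P(B_y)/\alpha_n$. For uniform input, (3) equals $-\alpha_n\mathbb E\sum_{y\in C}\beta_y\log\beta_y$. A word of priority $z$ that covers $x$ is selected with probability $z^{N(x)-1}$. Averaged over codewords of priority $z$, the mean of $\beta_y$ is therefore

$$b_n(z)=\mathbb E[Nz^{N-1}]/\lambda_n.$$

By Jensen's inequality, the redundancy is at most

$$r_n=\lambda_n\int_0^1b_n(z)\log\frac1{b_n(z)}\,dz,$$

and $r_n\to\psi$.

The symmetries act transitively on inputs. By concavity, the bound $r_n$ therefore holds for every input distribution. It also holds for all shorter lengths: pad the input with constants, drop the extra outputs, and apply Lemma 1.

**4) Other channels.** Take a singular channel with inputs $\{1,2,3\}$. Let $v_A$ be the total value of its columns with pattern $A$. Comparing row sums gives

$$v_{23}-v_1=v_{13}-v_2=v_{12}-v_3=:\tau.$$

Regard a partition of the inputs as a deterministic channel. Give the one-block partition weight $v_{123}$. Give the partition $1|23$ weight $\min(v_1,v_{23})$, and treat the other two-block partitions likewise. What remains is the partition $1|2|3$ with weight $-\tau$ if $\tau\le0$, or the channel (1) with weight $2\tau$ if $\tau>0$.

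Independently for each coordinate, let $Z$ choose a component of this mixture. For each pattern, let it also choose an output with that pattern, with probability proportional to its value. On the coordinates assigned to (1), use step 3 with any length $n'\ge n$. This represents $n$ uses of the channel.

Given these choices, the outputs in the deterministic coordinates partition the input space. The sum (3) is the average, over the blocks of this partition, of the redundancy of step 3 under the conditional input distribution. It is thus at most $r_{n'}$. Letting $n'\to\infty$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

Label the symbols $0,\ldots,k-1$. Randomly permute the coordinates of $C$, and independently permute the symbols in each coordinate. This changes neither $\nu_n$ nor the law of $N$. We may therefore assume that the law of $C$ is invariant under all these permutations, and that the input is the zero word.

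We write $\operatorname{av}_i$ for the average over $1\le i\le n$, and $o_P(1)$ for a quantity tending to zero in probability. An event holds *with high probability* if its probability tends to one. Given $\epsilon>0$, a pair of distinct words is *atypical* if $|a(y,y')-q|>\epsilon$.

For a fixed finite set $J$ of coordinates, let $C_J$ be the set of codewords with no zero outside $J$. Thus $N=|C_\emptyset|$. By invariance,

$$\mathbb E|C_J|=\lambda_n\Big(\frac k{k-1}\Big)^{|J|},$$

so $|C_J|$ is bounded in probability. Random symbol permutations in $J$ send any pair in $C_J$ into $C_\emptyset$ with probability at least $(1-2/k)^{|J|}$. Hence

$$\mathbb E\,\#\{\text{atypical pairs in }C_J\}\le(1-2/k)^{-|J|}\,\nu_n(|a-q|>\epsilon)\to0.\tag{5}$$

Associate with a word $y$ the vector $e(y)_{i,c}=\mathbb 1\{y_i=c\}-q$, indexed by coordinates $i$ and nonzero symbols $c$. Use the inner product $\operatorname{av}_i\sum_c$. Then $\|e(y)\|\le1$, and words with boundedly many zeros satisfy

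$$\langle e(y),e(y')\rangle=a(y,y')-q+O(1/n).\tag{6}$$

For a tuple $S$ of $r$ words, let $S_i$ be its string of symbols in coordinate $i$. Call $S$ *$\epsilon$-uniform* if

$$\big|\operatorname{av}_i\mathbb 1\{S_i=\mathbf c\}-q^r\big|\le\epsilon$$

for every string $\mathbf c$ of $r$ nonzero symbols.

**Lemma 3.** For fixed $J$, $r$ and $\epsilon$, with high probability every $r$-tuple of distinct words of $C_J$ is $\epsilon$-uniform.

*Proof.* For $r\le2$, apply fresh random permutations of the nonzero symbols in each coordinate. Outside $J$, each word then has independent uniform nonzero symbols. A pair has uniform equal symbols where it agrees, and uniform distinct symbols elsewhere. The claim follows from (5) and the law of large numbers.

Now let $r\ge3$, and assume the claim for $r-1$. Say that $y$ is *$\eta$-correlated* with an $(r-1)$-tuple $S$ if, for some nonzero symbol $c$ and string $\mathbf c$ of nonzero symbols,

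$$\big|\operatorname{av}_i(\mathbb 1\{y_i=c\}-q)\mathbb 1\{S_i=\mathbf c\}\big|\ge\eta.$$

If $S$ is $\epsilon/2$-uniform and $(y,S)$ is not $\epsilon$-uniform, then $y$ is $\epsilon/2$-correlated with $S$. Put $\eta=\epsilon/4$.

*Step 1: correlated words with a new zero are rare.* For $l\notin J$, let $E_l$ be the event that some $y\in C_{J\cup\{l\}}$ with $y_l=0$ is $\eta$-correlated with an $(r-1)$-tuple from $C_J$. We show that $\Pr[E_l]\to0$.

Fix a set $T$ of $t$ coordinates outside $J$. By (5) and (6), with high probability all distinct $y,y'\in C_{J\cup T}$ satisfy $|\langle e(y),e(y')\rangle|\le\eta^2/2$.

Suppose that $m$ of these vectors have inner product at least $\eta$ in absolute value with one vector of norm at most one. Summing them with the appropriate signs gives

$$m^2\eta^2\le m+m^2\eta^2/2,$$

so $m\le2/\eta^2$. Each tuple is thus $\eta$-correlated with at most $2k^r/\eta^2$ words of $C_{J\cup T}$.

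Different events $E_l$, $l\in T$, require different words $y$, and these events have equal probabilities. For every $L$, therefore,

$$\Pr[E_l]\le\Pr[|C_J|>L]+\frac{2k^rL^{r-1}}{\eta^2t}+o(1).$$

Let $n\to\infty$, then $t\to\infty$, and then $L\to\infty$.

*Step 2: a word is often alone.* Take distinct $y^1,\ldots,y^r\in C_J$. Call $y^1$ *alone* at $i$ if $y_i^1\notin\{y_i^2,\ldots,y_i^r\}$. This holds on $F\setminus G$, where

$$F=\{i:y_i^s\ne y_i^1\text{ for }3\le s\le r\},$$

$$G=\{i:y_i^2=y_i^1,\text{ and }y_i^s\ne y_i^1\text{ for }4\le s\le r\}.$$

Each set involves only $r-1$ words. By induction, simultaneously for all such tuples, $y^1$ is alone in a fraction at least $\gamma-o_P(1)$ of the coordinates, where

$$\gamma=(1-q)^{r-2}-q(1-q)^{r-3}=(1-2q)(1-q)^{r-3}.$$

We have $\gamma>0$ because $k\ge4$.

*Step 3: exchanging two symbols.* Suppose that, along a subsequence, some $r$-tuple fails to be $\epsilon$-uniform with probability at least $\delta>0$. Fix $l\notin J$. By induction, step 2 and coordinate symmetry, the following event has probability at least $\delta\gamma-o(1)$: some tuple $(y,S)$ in $C_J$ has $y$ both $\epsilon/2$-correlated with $S$ and alone at $l$.

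For some nonzero symbol $c$, this occurs with $y_l=c$ with probability at least $q\delta\gamma-o(1)$. Exchange $0$ and $c$ in coordinate $l$. The tuple $S$ is unchanged, $y_l$ becomes zero, and the correlation changes by $O(1/n)$. Thus $E_l$ holds for the new codebook. That codebook has the same law as $C$, contradicting step 1. ∎

Since $|C_J|$ is bounded in probability, Lemma 3 applies to the tuple of all its words.

Next we consider words that just fail to cover the input. Let $D_i$ be the set of codewords whose only zero is in coordinate $i$. Put

$$d_i=|D_i|,\qquad D=\bigcup_iD_i,\qquad\Lambda=\frac{|D|}{qn}.$$

Invariance gives $\mathbb Ed_i=q\lambda_n$, so $\mathbb E\Lambda=\lambda_n$.

Let $m_i$ count the words of $C_\emptyset$ with symbol $1$ at $i$, and let $K_i=N-m_i$. Let $\sigma$ exchange the symbols $0$ and $1$ in the first coordinate. Applying $\sigma$ to $C$ exchanges $d_1$ with $m_1$ and preserves $K_1$.

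**Lemma 4.**

1. $\Lambda(\sigma C)-\Lambda(C)=o_P(1)$.
2. The quantity $R_L=\operatorname{av}_id_i\mathbb 1\{d_i>L\}$ tends to zero in probability when $n\to\infty$ and then $L\to\infty$.

*Proof.* Let $\Lambda^{(l)}=\#\{y\in D:y_l=2\}/(qn)$, and let $T_D$ count the atypical pairs in $D$. Summing (5) over sets of at most two coordinates gives $\mathbb ET_D=o(n^2)$. By (6),

$$\operatorname{av}_l(\Lambda^{(l)}-q\Lambda)^2\le\frac{\|\sum_{y\in D}e(y)\|^2}{(qn)^2}\le(\epsilon+o(1))\Lambda^2+\frac{|D|+T_D}{(qn)^2}.$$

As $\epsilon$ is arbitrary, coordinate symmetry gives $\Lambda^{(1)}=q\Lambda+o_P(1)$. The same holds for $\sigma C$, and $\sigma$ preserves $\Lambda^{(1)}$. This proves part 1.

For part 2, fix $L_0$ and let $L\ge3L_0$. Coordinate symmetry and $\sigma$ give

$$\mathbb E[R_L\mathbb 1\{N\le L_0\}]\le\mathbb E[m_1\mathbb 1\{m_1>L,\ K_1\le L_0\}].$$

On the last event, $N>L$ and $m_1\ge3N/4$, so $m_1\le16(m_1-qN)^2/N$. If $T_0$ counts the atypical pairs in $C_\emptyset$, then

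$$\operatorname{av}_i(m_i-qN)^2\le\Big\|\sum_{y\in C_\emptyset}e(y)\Big\|^2\le N+\epsilon N^2+T_0.$$

The expectation is therefore at most $16(\Pr[N>L]+\epsilon\lambda_n+o(1))$. Since $\epsilon$ is arbitrary and $N$ is bounded in probability, part 2 follows. ∎

The next lemma says that weighting coordinate $i$ by $d_i$ does not bias the symbols of the covering words.

**Lemma 5.** Let $S^*$ list the $N$ words of $C_\emptyset$. Uniformly over strings $\mathbf c$ of $N$ nonzero symbols,

$$\operatorname{av}_id_i\mathbb 1\{S^*_i=\mathbf c\}=q^{N+1}\Lambda+o_P(1).$$

*Proof.* A *test at $x$* is a function

$$\phi(i)=\pm(\mathbb 1\{y_i=c\}-q)\mathbb 1\{S_i=\mathbf c\},$$

where $c$ and the entries of $\mathbf c$ are nonzero, and $y$ and the words of $S$ are distinct codewords covering $x$. The tuple $S$ may be empty. We call $y$ the *leading word* of the test.

By telescoping over the words of $S^*$, it suffices to prove

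$$\max_{\phi\text{ at }0}\big|\operatorname{av}_id_i\phi(i)\big|=o_P(1).\tag{7}$$

Here and below, a maximum over no tests is zero.

*Step 1: inserting two coordinates.* For a test at $0$ with leading word $y$, put

$$\rho_{ll'}(\phi)=\operatorname{av}_i\phi(i)\,\#\{w\in D_i:w_l\ne y_l,\ w_{l'}\ne y_{l'}\}.$$

Averaging over $l,l'$ gives each word $w$ the weight $(1-a(y,w))^2$. By (5), the expected number of atypical pairs in $C_\emptyset\times D$ is $o(n)$. Hence, uniformly in $\phi$,

$$\operatorname{av}_{l,l'}\rho_{ll'}(\phi)=(1-q)^2\operatorname{av}_id_i\phi(i)+o_P(1).$$

Also $|\rho_{ll'}|\le q\Lambda$, which is bounded in probability. By coordinate symmetry, (7) follows once we show that $\max_\phi|\rho_{12}(\phi)|=o_P(1)$.

*Step 2: moving the input.* It suffices to treat tests with $(y_1,y_2)=(b,b')$, for fixed nonzero symbols $b,b'$. For $l\ne l'$, let $x^{ll'}$ have $b$ at $l$, $b'$ at $l'$, and zeros elsewhere. Define

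$$W_{ll'}=\max_\phi\operatorname{av}_i\phi(i)\,\#\{w\in D_i:w_l\ne b,\ w_{l'}\ne b'\},$$

where the maximum is over tests at $x^{ll'}$ whose leading word is zero at both $l$ and $l'$. These variables are nonnegative and identically distributed.

Exchange $0$ with $b$ in coordinate $1$, and $0$ with $b'$ in coordinate $2$. This sends the tests under consideration to those defining $W_{12}$. For $i>2$, it changes neither $\phi(i)$ nor the words $w$ being counted. The terms $i\le2$ contribute $o_P(1)$. It remains to prove that $W_{12}=o_P(1)$.

*Step 3: the box norm.* Fix $t$. Let $l,h$ range over $\{1,\ldots,t\}$, and let $l',h'$ range over $\{t+1,\ldots,2t\}$. Choose a maximizing test $\phi_{ll'}$ for each pair, using the zero function if there is none. Define $\Delta_i\ge0$ by

$$\Delta_i^4=\operatorname{av}_{l,h,l',h'}\phi_{ll'}(i)\phi_{lh'}(i)\phi_{hl'}(i)\phi_{hh'}(i).$$

For functions $u,v$ bounded by one, two applications of the Cauchy–Schwarz inequality give

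$$\big|\operatorname{av}_{l,l'}u(l)v(l')\phi_{ll'}(i)\big|\le\Delta_i.$$

Apply this for each $w\in D_i$, with $u(l)=\mathbb 1\{w_l\ne b\}$ and $v(l')=\mathbb 1\{w_{l'}\ne b'\}$. Since $\Delta_i\le1$, we obtain

$$\operatorname{av}_{l,l'}W_{ll'}\le\operatorname{av}_id_i\Delta_i\le L(\operatorname{av}_i\Delta_i^4)^{1/4}+R_L.\tag{8}$$

Suppose that $l\ne h$ and $l'\ne h'$. The leading word of $\phi_{ll'}$ is zero at $l$ and $l'$, so it covers none of $x^{lh'}$, $x^{hl'}$ and $x^{hh'}$. It therefore occurs exactly once in the product of the four tests, through a factor with mean zero under a uniform nonzero symbol.

All words involved belong to $C_{\{1,\ldots,2t\}}$. By Lemma 3, the product has average $o_P(1)$ over $i$. The remaining index choices have proportion at most $2/t$, so $\operatorname{av}_i\Delta_i^4\le2/t+o_P(1)$.

By concavity and (8),

$$\mathbb E\min(1,W_{12})\le L(2/t)^{1/4}+\mathbb E\min(1,R_L)+o(1).$$

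Let $n\to\infty$, then $t\to\infty$, and then $L\to\infty$, using Lemma 4. ∎

*Proof of Theorem 2.* Fix $z\in(0,1)$ and $u>0$. Choose $\zeta$ with $q+(1-q)\zeta=z$, so that $|\zeta|<1$. Invariance under $\sigma$ and part 1 of Lemma 4 give, for fixed $L$,

$$\mathbb E\big[e^{-u\Lambda}\min(d_1,L)\zeta^{K_1}\big]=\mathbb E\big[e^{-u\Lambda}\min(m_1,L)\zeta^{K_1}\big]+o(1).\tag{9}$$

On both sides, we may replace coordinate $1$ by the average over all coordinates.

On the left, Lemma 5 gives

$$\operatorname{av}_id_i\zeta^{K_i}=q\Lambda z^N+o_P(1).$$

Truncating $d_i$ changes this average by at most $R_L$. After multiplication by $e^{-u\Lambda}$, these quantities are all bounded by $1/u$. Thus the left side of (9) equals $q\mathbb E[e^{-u\Lambda}\Lambda z^N]$, up to an error that vanishes as $n\to\infty$ and then $L\to\infty$.

On the right, Lemma 3 lets us replace the average over $i$ by an expectation over $m\sim\mathrm{Bin}(N,q)$, with $K=N-m$. Without truncation, that expectation is $qNz^{N-1}$. The truncation error is at most

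$$\sup_{s>L}qs\big(q+(1-q)|\zeta|\big)^{s-1},$$

which tends to zero as $L\to\infty$. We conclude that

$$\mathbb E\big[e^{-u\Lambda}(Nz^{N-1}-\Lambda z^N)\big]\to0.\tag{10}$$

Now fix $z_0\in[0,1)$, and define

$$F_n(z)=\mathbb E\big[z^Ne^{-(z-z_0)\Lambda}\big],\qquad z_0\le z\le1.$$

By (10), $F_n'(z)\to0$ for every $z\in(z_0,1)$. Also $|F_n'(z)|\le2\lambda_n$. Dominated convergence gives $F_n(z_0)-F_n(1)\to0$, which is the first claim. Taking $z_0=0$ and applying Jensen's inequality gives (4). ∎

## Appendix D: Remaining Proofs for Section III

*Proof of Corollary 1.* The codebooks are unclustered by Lemma 2. Along any subsequence on which $\Lambda_n$ converges in law to some $\Lambda$, Theorem 2 shows that $N$ converges to a Poisson variable with random mean $\Lambda$.

The second moments of $N$ are bounded, so $\mathbb E\Lambda=\lambda$. Fatou's lemma gives $\mathbb E\Lambda^2\le\lim\mathbb E[N(N-1)]=\lambda^2$. Hence $\Lambda=\lambda$ almost surely. ∎

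*Proof of Theorem 3.* Write $Y$ for the output word, and put $\beta_y=P(B_y)/\alpha_n\le1$. By Lemma 1, the redundancy is $\mathbb E\log(1/\beta_Y)$.

Fix $s\in(0,1)$, and let $C'=\{y\in C_n:\beta_y>s\}$. This codebook is unclustered, and its density $\lambda'_n$ is at most $1/s$. Its cells are disjoint and lie in the set it covers. Hence (4) gives

$$\begin{aligned}
\mathbb E(1-s/\beta_Y)_+&=\alpha_n\mathbb E\sum_y(\beta_y-s)_+\\
&\le\Pr[Y\notin C_n]+1-e^{-\lambda'_n}-s\lambda'_n+o(1)\\
&\le1-s+s\ln s+o(1).
\end{aligned}$$

The last step maximizes over $\lambda'_n\ge0$.

For $0<\beta\le1$,

$$\ln\frac1\beta=\int_0^1\frac{1-s-(1-s/\beta)_+}{s}\,ds,$$

and the integrand is nonnegative. By Fatou's lemma,

$$\liminf_n\mathbb E\ln\frac1{\beta_Y}\ge\int_0^1\ln\frac1s\,ds=1.$$

This is the claimed bound.

Rejection sampling outputs the first covering word in a sequence of independent uniform words. With high probability, it uses one of the first $\lceil n/\alpha_n\rceil$. These words form an unclustered codebook by Lemma 2, and the redundancy is at most $\log e$ by [4, Cor. 3]. ∎

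*Proof of Theorem 4.* Let $k\to\infty$ and take $n=\lfloor(k\ln k)/4\rfloor$, so that $\alpha_n=k^{-1/4+o(1)}$. Consider any deterministic codebook with $M=O(1/\alpha_n)$ words. Let $U_i$ be the set of symbols that it uses in coordinate $i$.

Form $T_i\subseteq U_i$ by including each symbol independently with probability $1/k$. The laws of $T_i$ and $\{X_i\}\cap U_i$ have total variation distance

$$\frac{|U_i|}{k}\Big(1-(1-1/k)^{|U_i|-1}\Big)\le\frac{M^2}{k^2}.$$

Taking the coordinates independently, the total error is at most $nM^2/k^2=o(1)$.

For each codeword $y$, the event that $y_i\in T_i$ for some $i$ is increasing and has probability $1-\alpha_n$. Harris's inequality [15] states that increasing events of independent bits are positively correlated. Therefore

$$\Pr[N=0]\ge(1-\alpha_n)^M-o(1)=e^{-\alpha_nM}-o(1).\tag{11}$$

The error is uniform when $\alpha_nM$ is bounded. By Jensen's inequality, (4) thus holds along this sequence for every random codebook with $\alpha_n|C|\le1/s$.

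The proof of Theorem 3, with $C_n$ the set of all words, now gives $\Psi(X^n\to Y^n)\ge\log e-o(1)$. Monotonicity in $n$ and (2) complete the proof. ∎

## Appendix E: Proofs for Section IV

*Proof of Corollary 2.* An unclustered subsequence of covers with bounded density would contradict (4).

For the second claim, take a cover of length $n$ and fix the last input to the most frequent last symbol of its words. Remove the words having that last symbol, and drop the last coordinate. This leaves a cover of length $n-1$ with at most a fraction $1-1/k$ of the words. The least density is therefore nondecreasing in $n$. By (11), its value at $n=\lfloor(k\ln k)/4\rfloor$ tends to infinity with $k$. ∎

*Proof of Corollary 3.* When $y$ is sent, the received word is uniform on $A_y$. Maximum likelihood decoding therefore succeeds with average probability

$$\frac{\big|\bigcup_{y\in C}A_y\big|}{|C|(k-1)^n}=\frac{\Pr[N\ge1]}{\lambda_n}.$$

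The claim follows from (4). ∎
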